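\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Kernel $k$-Means at the Minimax Rate\\ from a Nearly Linear Number of Kernel Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel $k$-means is a standard method for nonlinear clustering. With $n$ samples, its
minimax excess risk is $\sqrt{k/n}$ up to logarithmic factors. The known approximations
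that keep this rate compute on the order of $n^{3/2}$ entries of the kernel matrix or more.
In this paper, we determine how many entries are needed. We give a non-adaptive algorithm
that attains excess risk $O(\sqrt{k\log n/n})$ from $O(nk\log^6 n)$ entries, for every
bounded kernel and every distribution. We also prove that, for $k\ge4$, any adaptive
algorithm reading $Q$ entries has worst-case excess risk $\Omega(\min\{1,k/\sqrt Q\})$,
however many samples it has. Hence excess risk $\epsilon$ costs
$\tilde\Theta(k^2/\epsilon^2)$ entries, whereas the Nystr\"om method needs
$\Omega(k^2/\epsilon^3)$. The algorithm builds on an observation from fast generalized
matrix regression: when rows and columns are sketched independently, the two errors multiply.
\end{abstract}

\section{Introduction}

Kernel methods turn linear algorithms into nonlinear ones, at the price of a matrix whose
size is quadratic in the number of samples. A basic question about any such method is how
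much of this matrix has to be computed. In this paper, we study that question for kernel
$k$-means, which is the problem
\begin{equation}\label{eq:problem}
R^\star=\min_{\bc=(c_1,\dots,c_k)\in\cH^k}R(\bc),
\qquad R(\bc)=\E_{x\sim\mu}\min_{a\le k}\|\phi(x)-c_a\|^2 .
\end{equation}
Here $\mu$ is an unknown distribution, and $\phi$ maps into the unit ball of a Hilbert space
$\cH$. The algorithm sees independent samples $x_1,\dots,x_n\sim\mu$ only through the
entries $\K_{ij}=\ip{\phi(x_i)}{\phi(x_j)}$ that it computes. It returns centers $\hat\bc$,
and their quality is the excess risk $R(\hat\bc)-R^\star$.

With all $n^2$ entries, the best worst-case excess risk is $\tilde\Theta(\sqrt{k/n})$
\citep{BLL98,FMN16,CLS25}. The Nystr\"om method restricts the centers to the span of $m$
sample points, called landmarks, and reads an $n\times m$ block of $\K$. \citet{CR18} proved
that $m=\tilde O(\sqrt n)$ gives excess risk $O(k/\sqrt n)$. \citet{Liu21} proved that
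$m=\tilde O(\sqrt{nk})$ gives the minimax rate. To our knowledge, it has remained open
whether that rate can be reached with substantially fewer than $n^{3/2}$ entries. A smaller
block does not work, because neither of its two dimensions can be reduced
(Section~\ref{sec:lower}).

Our starting point is the analysis by \citet{YWZZ19} of the generalized matrix regression
problem $\min_{\mathbf X}\|\mathbf A-\mathbf{CXR}\|_F$, where $\mathbf X$ is $c\times r$.
They apply independent sketches of sizes $s_c$ and $s_r$ to the two sides. Their proof bounds
the error of the fitted matrix, relative to the optimal residual, by a constant times
\begin{equation}\label{eq:gmr}
\sqrt{\frac{c}{s_c}}\cdot\sqrt{\frac{r}{s_r}}
+\frac1\rho\left(\sqrt{\frac{c}{s_c}}+\sqrt{\frac{r}{s_r}}\right).
\end{equation}
The first term is a product of two sketching errors, so it depends only on the \emph{area}
$s_cs_r$ of the sketched matrix. The second term comes from the parts of the residual that
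are orthogonal to the model on one side only, and $1/\rho$ is their relative size. When
$\rho$ is large, the dependence of each sketch size on the accuracy drops to its square root.

We show that the $k$-means risk has the same structure, although it is neither quadratic nor
convex. Consider the change in risk when the number of landmarks is doubled to $m_j$. If this
change is estimated from $n_j$ independent rows, the error is about
$\sqrt{k/m_j}\cdot\sqrt{k/n_j}$. So a block of area $\tilde O(nk)$ is enough, whatever its
shape. The one-sided error is not small here. However, it arises only for the coarsest set of
landmarks, where a row is cheap. Our contributions are the following.
\begin{enumerate}
\item We propose a fast kernel $k$-means method (Algorithm~\ref{alg:main}). It reads
$O(nk\log^6n)$ entries, in positions fixed in advance, and has expected excess risk
$O(\sqrt{k\log n/n})$. No spectral decay, coherence or separation condition is assumed.
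\item For a fixed kernel matrix of any size with diagonal at most one, we obtain centers and
the optimal average cost to additive error $\epsilon$ from $\tilde O(k^2/\epsilon^2)$ entries.
\item We prove that $\Omega(k^2/\epsilon^2)$ entries are necessary for excess risk $\epsilon$
when $k\ge4$, even with adaptive queries and arbitrarily many samples. This settles the query
complexity of problem~\eqref{eq:problem} up to logarithmic factors.
\end{enumerate}

\paragraph{More Related Literature}
The dimension-free rate $k/\sqrt n$ is due to \citet{BDL08}. The best bound we know with
unrestricted access to the data is $O(\sqrt{k\log k/n})$ \citep{CLS25}. \citet{YLWM22}
replace Nystr\"om sampling by randomized sketches, whose dimension is again of order $\sqrt n$.

A different task is to output the cluster label of every input point. Nystr\"om
approximations give $(1+\epsilon)$-optimal partitions \citep{WGM19}, and
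$\tilde O(nk/\epsilon)$ entries suffice \citep{MM17}. \citet{FWY19} proved that
$\Omega(nk/\epsilon)$ entries are needed for labeling. Their bound does not apply to finding
centers, for which coresets give $\tilde O(nk)+\mathrm{poly}(k/\epsilon)$ entries
\citep{JKLZ24}. Query lower bounds for supervised kernel learning were proved by
\citet{CMS15}. A single $\tilde O(\epsilon^{-2})\times\tilde O(\epsilon^{-1})$ block also
underlies the eigenvalue estimates for positive semi-definite matrices of \citet{SW25} and
\citet{BMR26}.

We use the principle behind \eqref{eq:gmr}, not the theorem of \citet{YWZZ19} itself, and we
combine it with several known tools. Telescoping over resolutions is the multilevel Monte
Carlo method \citep{Hei01,Gil08}, and chaining was used as an algorithm by \citet{GG15}. The
weights in Lemma~\ref{lem:approx} are those of regularized kernel quadrature \citep{Bach17}.
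Lemma~\ref{lem:cover} composes Maurey's argument \citep{Pis81} with a perceptron cover
\citep{Zha02}, and is an instance of the multiplicativity of entropy numbers \citep{CS90}.
Lemma~\ref{lem:chain} is an $\ell_1$ variant of the offset Rademacher bounds of \citet{LRS15}.

\section{Preliminary}

We fix notation in Section~\ref{sec:notation} and the cost model in Section~\ref{sec:model}.
Section~\ref{sec:sampling} states the one property of column sampling that we need.

\subsection{Notation}\label{sec:notation}
The space $\cH$ is real and separable, $\phi$ is measurable, and $\|\phi(x)\|\le1$ for all
$x$. For $v\in\cH$, the operator $vv^T$ maps $w$ to $\ip{v}{w}v$. The positive semi-definite
order is $\preceq$. The submatrix of $\K$ with rows $I$ and columns $J$ is $\K[I,J]$. We write
$\mu f=\E_{x\sim\mu}f(x)$ and $f_+=\max\{f,0\}$. Constants in $O(\cdot)$ and $\Omega(\cdot)$
are absolute, and a tilde hides logarithmic factors. It is convenient to remove
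$\|\phi(x)\|^2$ from the loss, so we define
\[
g_\bc(x)=\min_{a\le k}\big(\|c_a\|^2-2\ip{\phi(x)}{c_a}\big),
\qquad\text{so that}\qquad R(\bc)=\mu\|\phi\|^2+\mu g_\bc .
\]

Problem~\eqref{eq:problem} has a minimizer $\bc^\star$. Indeed, the centers may be restricted
to the unit ball, which is weakly sequentially compact, and $R$ is weakly sequentially lower
semicontinuous by Fatou's lemma. Assign each $x$ to its nearest center in $\bc^\star$, with
ties broken by index. This gives cells $V_1,\dots,V_k$ of masses $p_a=\mu(V_a)$. If $p_a>0$,
then $c_a^\star=\E[\phi(x)\mid x\in V_a]$, since otherwise moving $c_a^\star$ to this mean
would lower the risk.

\subsection{Cost model}\label{sec:model}
An algorithm may query entries of $\K$ and has no other access to the samples. Its output is
a matrix $\W\in\RR^{n\times k}$, which represents the centers $c_a=\sum_i\W_{ia}\phi(x_i)$.
Its cost is the number of queries. It is non-adaptive if the queried positions do not depend
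on the answers.

\subsection{Column sampling}\label{sec:sampling}
The following regularized subspace embedding is standard in the analysis of the Nystr\"om
method \citep{RCR15,Bach17}. We derive this form of it in Appendix~\ref{app:main}.

\begin{lemma}\label{lem:embed}
Let $\psi_1,\dots,\psi_s$ be i.i.d.\ vectors in the unit ball of $\cH$. Put
$\Sigma=\E\psi_1\psi_1^T$ and $\hat\Sigma=\frac1s\sum_i\psi_i\psi_i^T$. Suppose that
$n\ge\max\{s,3\}$ and $\lambda=40\ln n/s\le1$. Then
$\Sigma+\lambda I\preceq2(\hat\Sigma+\lambda I)$ with probability at least $1-n^{-3}$.
\end{lemma}

\section{Fast Kernel $k$-Means}

The method uses nested sets of landmarks $J_j=\{1,\dots,m_j\}$ for $j=0,\dots,L$, whose sizes
double from one level to the next. It also uses disjoint sets of rows $I_0,\dots,I_L$, which
contain no landmark and whose sizes $n_j$ halve. We write $\hat\mu_jf$ for the average of
$f(x_i)$ over $i\in I_j$.

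Let $\cC_j$ be the finite set of center systems $c_a=\sum_{i\in J_j}\W_{ia}\phi(x_i)$ for
which $\W\in\RR^{m_j\times k}$ satisfies three conditions:
\begin{itemize}
\item every column has $\ell_1$ norm at most $2$;
\item every row has at most one nonzero entry;
\item every entry is an integer multiple of $n^{-2}$.
\end{itemize}
The last two conditions only serve to limit the search. We choose one system
$\bc^j\in\cC_j$ per level so as to minimize
\begin{equation}\label{eq:obj}
\Phi(\bc^0,\dots,\bc^L)=\hat\mu_0\,g_{\bc^0}
+\sum_{j=1}^L\hat\mu_j\big(f_j+\eta_j|f_j|\big),
\qquad f_j=g_{\bc^j}-g_{\bc^{j-1}} .
\end{equation}
Without the penalties $\eta_j|f_j|$, this is an unbiased estimate of $\mu g_{\bc^L}$. The
penalties keep consecutive systems close, which prevents overfitting at the levels with few
rows. The function $\Phi$ is determined by the blocks $\K[I_j,J_j]$ and $\K[J_L,J_L]$.
Algorithm~\ref{alg:main} gives the parameters.

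\begin{algorithm}[ht]
\caption{Fast kernel $k$-means.}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bf Input:} Integers $k\ge1$ and $n\ge2$ with $n\ge16k\ln n$, and query access to $\K$.
\STATE Let $m$ be the least power of two with $m\ge\sqrt{nk\ln n}$. Let $L\ge0$ be the least
integer with $2^{-L}m\le k\ln^5n$.
\STATE Set $m_j=2^{j-L}m$ and $n_j=\lfloor2^{-j-2}n\rfloor$ for $0\le j\le L$. Set
$\eta_j=m_j/(Lm)$ for $1\le j\le L$.
\STATE Fix disjoint sets $I_0,\dots,I_L\subseteq\{m+1,\dots,n\}$ with $|I_j|=n_j$.
\STATE Read $\K[J_L,J_L]$ and the blocks $\K[I_j,J_j]$ for $0\le j\le L$.
\STATE Find a minimizer $(\hat\bc^0,\dots,\hat\bc^L)$ of $\Phi$ over
$\cC_0\times\dots\times\cC_L$.
\STATE {\bf Output:} The coefficients of $\hat\bc=\hat\bc^L$.
\end{algorithmic}
\end{algorithm}

\subsection{Error Analysis and Query Complexity}

Our main theorem bounds the excess risk and the number of entries. The condition on $n$ loses
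nothing, since otherwise zero centers already satisfy the bound.

\begin{theorem}\label{thm:main}
Let $k\ge1$, $n\ge2$ and $n\ge16k\ln n$. For every distribution $\mu$ and every feature map
with $\|\phi\|\le1$, the output of Algorithm~\ref{alg:main} satisfies
\[
\E R(\hat\bc)-R^\star=O\left(\sqrt{\frac{k\log n}{n}}\right).
\]
The algorithm is non-adaptive and reads $O(nk\log^6n)$ entries of $\K$. The centers involve
at most $2\sqrt{nk\ln n}$ sample points in total.
\end{theorem}

\begin{remark}
Up to logarithmic factors, level $j\ge1$ contributes $\eta_jk/m_j+k/(\eta_jn_j)$ to the
excess risk. The best $\eta_j$ turns this into $\sqrt{k/m_j}\cdot\sqrt{k/n_j}$, which is the
analogue of the product term in \eqref{eq:gmr}. Level $0$ contributes the one-sided term
$\sqrt{k/n_0}$. This level has only $\tilde O(k)$ columns, so it can be given a quarter of all
the rows. For this reason no counterpart of the parameter $\rho$ appears.
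\end{remark}

\begin{remark}
Theorem~\ref{thm:main} concerns kernel evaluations, not running time. Since
$\ln|\cC_j|=O(m\log n)$, dynamic programming over the levels minimizes $\Phi$ in time
$\exp(O(m\log n))$. For excess risk $\epsilon$ this is $\exp(\tilde O(k/\epsilon))$, as in the
approximation scheme of \citet{FMS07}. The Nystr\"om rates quoted above also refer to an
exact $k$-means solution, which is NP-hard to compute in general.
\end{remark}

\subsection{Extensions}

The method also applies when a fixed kernel matrix is given instead of a distribution.
Moreover, the minimum of $\Phi$ yields an estimate of the optimal cost.

\begin{theorem}\label{thm:fixed}
Let $\mathbf A\in\RR^{N\times N}$ be the Gram matrix of vectors $\phi_1,\dots,\phi_N$ of norm
at most one, and let $0<\epsilon\le1/2$. Put $R(\bc)=\frac1N\sum_i\min_a\|\phi_i-c_a\|^2$ and
$R^\star=\min_\bc R(\bc)$. There is a non-adaptive randomized algorithm that reads
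$O(k^2\epsilon^{-2}\log^7(k/\epsilon))$ entries of $\mathbf A$ and returns centers $\hat\bc$
and a number $\hat R$ such that, with probability at least $0.95$,
\[
R(\hat\bc)\le R^\star+\epsilon\qquad\text{and}\qquad|\hat R-R^\star|\le\epsilon .
\]
The centers are explicit combinations of $O(k\epsilon^{-1}\log(k/\epsilon))$ of the vectors.
\end{theorem}

\section{Optimality of the Method}\label{sec:lower}

In this section, we show that no algorithm can do much better than
Algorithm~\ref{alg:main}, and that a single Nystr\"om block cannot do as well.

\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
Let $k\ge4$ and $n,Q\ge1$. Consider any randomized adaptive algorithm that has $n$ samples
and reads at most $Q$ entries of $\K$. There are a feature map with $\|\phi\|=1$ and a
finitely supported distribution $\mu$ for which its output satisfies
\[
\E R(\hat\bc)-R^\star
=\Omega\left(\min\left\{1,\ \sqrt{\frac kn}+\frac{k}{\sqrt Q}\right\}\right).
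\]
\end{theorem}

\begin{remark}
The term $\sqrt{k/n}$ is due to \citet{BLL98}, and the new term is $k/\sqrt Q$. Our instance
hides a construction of their type in a block-diagonal kernel, a device used by
\citet{CMS15} and \citet{FWY19}. One further step is needed. The output may put weight on
samples that were never queried, and these samples do carry information about $\mu$. We use
random signs to make that information unusable.
\end{remark}

The number of landmarks in Theorem~\ref{thm:main} is also nearly optimal.

\begin{proposition}\label{prop:support}
Suppose that the centers returned by an algorithm always involve at most $m$ of its $n$
samples. Then for some instance with $\|\phi\|=1$, its expected excess risk is at least
$k/(4(m+k))$.
\end{proposition}

\subsection{Comparison with Previous Work}

Let $k\ge4$, and let $\epsilon$ be below a small absolute constant. To guarantee excess risk
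$\epsilon$, a method needs $n=\Omega(k/\epsilon^2)$ samples by Theorem~\ref{thm:lower}. It
also needs $m=\Omega(k/\epsilon)$ landmarks by Proposition~\ref{prop:support}. Therefore any
method that compares every sample with every landmark reads $\Omega(k^2/\epsilon^3)$ entries,
however the landmarks are chosen. Algorithm~\ref{alg:main} uses about the same numbers of
samples and landmarks, but it compares only an $\tilde O(\epsilon)$ fraction of the pairs.
Table~\ref{tb:cmp} summarizes the bounds.

\begin{table}[ht]
\centering
\caption{Worst-case bounds for problem~\eqref{eq:problem}, without logarithmic factors.}
\label{tb:cmp}
\begin{tabular}{lccc}
\hline
Method & Excess risk & Entries & Entries for excess risk $\epsilon$\\ \hline
Full kernel matrix & $\sqrt{k/n}$ & $n^2$ & $k^2/\epsilon^4$\\
\citet{CR18} & $k/\sqrt n$ & $n^{3/2}$ & $k^3/\epsilon^3$\\
\citet{Liu21} & $\sqrt{k/n}$ & $n^{3/2}k^{1/2}$ & $k^2/\epsilon^3$\\
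{\bf Algorithm~\ref{alg:main}} & $\sqrt{k/n}$ & $nk$ & $k^2/\epsilon^2$\\
Lower bound (Theorem~\ref{thm:lower}) & $\sqrt{k/n}$ & $nk$ & $k^2/\epsilon^2$\\ \hline
\end{tabular}
\end{table}

The saving is in learning the centers. Assigning a point to its nearest center afterwards
takes up to $m$ kernel evaluations, as in the Nystr\"om method. This is consistent with the
labeling lower bound of \citet{FWY19}.

\section{Conclusion}

We have shown that learning kernel $k$-means centers to excess risk $\epsilon$ takes
$\tilde\Theta(k^2/\epsilon^2)$ kernel entries for $k\ge4$. Equivalently, the minimax rate for
$n$ samples costs $\tilde\Theta(nk)$ entries. The upper bound holds because the errors of
independent row and column samples multiply, and it needs no adaptivity. We have not
optimized the logarithmic factors or tested the method numerically. Finding a practical
solver for \eqref{eq:obj}, comparable to Lloyd's algorithm, is left open.

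\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first record some facts about the parameters. The assumptions give $n\ge68$ and
$m\le2\sqrt{nk\ln n}\le n/2$. Also $\sum_jn_j\le n/2$, so the sets $I_j$ exist. If $L\ge1$,
the minimality of $L$ gives $m_0>\frac12k\ln^5n$. In all cases $m_0$ is a power of two with
$m_0\ge2$. Hence $2^L\le n/4$ and $n_j\ge2^{-j-3}n$. It follows that
\begin{equation}\label{eq:area}
m_jn_j\le\tfrac14nk\ln^5n,
\qquad\text{and}\qquad
m_jn_j\ge\tfrac1{16}nk\ln^5n\quad\text{if }L\ge1 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:embed}]
We use the following inequality \citep[Theorem~7.7.1]{Tro15}. Let $X_i$ be independent
centered symmetric random matrices with $\|X_i\|\le\beta$ and $\sum_i\E X_i^2\preceq V$. For
$t\ge\|V\|^{1/2}+\beta/3$,
\[
\Pr\Big\{\lambda_{\max}\Big(\sum_iX_i\Big)\ge t\Big\}
\le\frac{4\,\mathrm{tr}V}{\|V\|}\exp\Big(\frac{-t^2/2}{\|V\|+\beta t/3}\Big).
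\]
Suppose first that $\cH$ has finite dimension. Put $y_i=(\Sigma+\lambda I)^{-1/2}\psi_i$ and
$T=\E y_iy_i^T$. Then $\|y_i\|^2\le1/\lambda$, $T\preceq I$ and $\mathrm{tr}\,T\le1/\lambda$.
The matrices $X_i=(T-y_iy_i^T)/s$ satisfy $\|X_i\|\le\beta:=1/(\lambda s)$ and
$\sum_i\E X_i^2\preceq\beta T$. Raise the top eigenvalue of $T$ to $1$, and call the result
$T'$, so that $\mathrm{tr}\,T'\le2/\lambda$. We take $V=\beta T'$ and $t=1/2$, which is
allowed because $\beta\le1/40$. Thus $\Sigma-\hat\Sigma\preceq\frac12(\Sigma+\lambda I)$
fails with probability at most $(8/\lambda)e^{-3\lambda s/28}\le n\cdot n^{-4}$. This
operator inequality is the claimed one.

In general, apply this to the projections of the $\psi_i$ onto the first $D$ vectors of an
orthonormal basis. The resulting events decrease with $D$. By continuity, their intersection
implies the inequality on all of $\cH$.
\end{proof}

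The next lemma shows that $m_j$ landmarks approximate the optimal loss function at rate
$1/m_j$. The centers themselves are approximated only at rate $1/\sqrt{m_j}$.

\begin{lemma}\label{lem:approx}
Let $\alpha_j=\min_{\bc\in\cC_j}\mu|g_\bc-g_{\bc^\star}|$. Then $\E\alpha_j\le720\,k\ln n/m_j$.
\end{lemma}
\begin{proof}
Write $s=m_j$ and $\lambda=40\ln n/s$. Every $\bc$ has $\mu(g_\bc-g_{\bc^\star})\ge0$, because
$\bc^\star$ is optimal. Since $|f|=2f_+-f$, we obtain
\begin{equation}\label{eq:pos}
\mu|g_\bc-g_{\bc^\star}|\le2\mu(g_\bc-g_{\bc^\star})_+\le2\sum_{a=1}^kD_a,
\qquad D_a=\int_{V_a}\big(\|\phi-c_a\|^2-\|\phi-c_a^\star\|^2\big)_+\,d\mu .
\end{equation}
So it suffices to make each $c_a$ accurate on its own cell. The choice $c_a=0$ gives
$D_a\le p_a$. We use it when $p_a<\lambda$.

Now let $p_a\ge\lambda$. Put $\psi_i=\mathbf 1\{x_i\in V_a\}\phi(x_i)$ for $i\le s$, and
define $\Sigma$ and $\hat\Sigma$ as in Lemma~\ref{lem:embed}. Let $\hat p_a$ be the fraction
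of the $s$ landmarks that lie in $V_a$. The Chernoff bound gives
$\Pr\{\hat p_a>2p_a\}\le e^{-sp_a/3}\le n^{-3}$. Hence, with probability at least $1-2n^{-3}$,
\[
\Sigma+\lambda I\preceq2(\hat\Sigma+\lambda I)\qquad\text{and}\qquad\hat p_a\le2p_a .
\]
If this event fails, take $c_a=0$. Otherwise, take
\[
u=(\hat\Sigma+\lambda I)^{-1}c_a^\star,\qquad \W_{ia}=\frac{\ip{\psi_i}{u}}{s},
\qquad c_a=\sum_{i\le s}\W_{ia}\phi(x_i)=\hat\Sigma u=c_a^\star-\lambda u .
\]
Since $c_a^\star$ is the mean of its cell,
\begin{equation}\label{eq:cov}
0\preceq\int_{V_a}(\phi-c_a^\star)(\phi-c_a^\star)^T\,d\mu=\Sigma-p_ac_a^\star c_a^{\star T}.
\end{equation}
This implies $\ip{c_a^\star}{(\Sigma+\lambda I)^{-1}c_a^\star}\le1/p_a$. Therefore
\[
\ip{u}{(\hat\Sigma+\lambda I)u}=\ip{c_a^\star}{(\hat\Sigma+\lambda I)^{-1}c_a^\star}\le\frac2{p_a},
\qquad\ip{u}{(\Sigma+\lambda I)u}\le\frac4{p_a}.
\]
By the Cauchy--Schwarz inequality,
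$\sum_i|\W_{ia}|\le(\hat p_a\ip{u}{\hat\Sigma u})^{1/2}\le2$. By the same inequality and
\eqref{eq:cov},
\[
D_a\le2\lambda\int_{V_a}|\ip{\phi-c_a^\star}{u}|\,d\mu+p_a\lambda^2\|u\|^2
\le2\lambda\sqrt{p_a\ip{u}{\Sigma u}}+4\lambda\le8\lambda .
\]
Summing over all cells, including the failure events, gives
$\E\sum_aD_a\le8k\lambda+2n^{-3}$.

Center $a$ uses only landmarks in $V_a$, so each row of $\W$ has at most one nonzero entry.
Round the entries toward zero to multiples of $n^{-2}$. The resulting system lies in $\cC_j$.
Each center moves by at most $1/n$, and $\|\phi-c_a\|\le3$ before and after the move. So
$\sum_aD_a$ grows by at most $6/n$. Since $6/n+2n^{-3}\le\lambda$, inequality \eqref{eq:pos}
gives $\E\alpha_j\le18k\lambda$.
\end{proof}

Next we bound the complexity of the loss functions. The proof compresses a center once using
$t$ columns and once using $t$ rows. Each step gains a factor $t^{-1/2}$. Covers need not be
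subsets of the set that they cover.

\begin{lemma}\label{lem:cover}
Fix the landmarks and any points $y_1,\dots,y_N$ with $N\le n/2$. For every integer $t\ge1$,
the set $\{(g_\bc(y_i))_{i\le N}:\bc\in\cC_j\}$ has an $\ell_\infty$ cover of radius $5/t$
and size at most $n^{3kt}$. Moreover, $-1\le g_\bc\le8$ for all $\bc\in\cC_j$.
\end{lemma}
\begin{proof}
The range of $g_\bc$ follows from $\|c_a\|\le2$. Fix $a$, and write
$z=c_a/2=\sum_iw_i\phi(x_i)$ with $\|w\|_1\le1$. Consider the random vector that equals
$\mathrm{sign}(w_i)\phi(x_i)$ with probability $|w_i|$, and $0$ with the remaining
probability. It has mean $z$ and norm at most one. So the average of $t$ independent copies
has a realization $v$ with $\|z-v\|^2\le1/t$.

As long as some $i$ has $|\ip{\phi(y_i)}{z-v}|>1/t$, add $\pm\phi(y_i)/t$ to $v$, with the
sign of this inner product. Each step lowers $\|z-v\|^2$ by more than $2/t^2-1/t^2=1/t^2$.
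Hence the process stops within $t$ steps. The final $v$ belongs to a set of at most
$(2m_j+1)^t(2N+1)^t$ vectors that does not depend on $\bc$. It satisfies
$|2\ip{\phi(y_i)}{c_a}-4\ip{\phi(y_i)}{v}|\le4/t$ for all $i$.

The number $\|c_a\|^2\in[0,4]$ is within $1/t$ of one of $2t\le2^t$ fixed values. Taking the
minimum over $a$ does not increase the error. Thus we have a cover of radius $5/t$ and size
at most $(2(n+1)^2)^{kt}\le n^{3kt}$.
\end{proof}

An entropy of order $1/\sigma$ at scale $\sigma$ allows fluctuations to be charged to the
$\ell_1$ norm. This is the norm controlled by Lemma~\ref{lem:approx}.

\begin{lemma}\label{lem:chain}
Let $F\subseteq[-b,b]^N$ and $H\ge1$. Suppose that for every integer $t\ge1$, the set $F$ has
an $\ell_\infty$ cover of radius $b/t$ and size at most $e^{Ht}$. Let $\xi$ be uniform on
$\{\pm1\}^N$, let $S=\lceil\log_2(2N)\rceil$, and let $0<\eta\le1$. Then
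\[
\E\sup_{f\in F}\ip{\xi}{f}\le30b\sqrt{HN}
\qquad\text{and}\qquad
\E\sup_{f\in F}\big(\ip{\xi}{f}-\eta\|f\|_1\big)\le\frac{13bHS^2}{\eta}.
\]
\end{lemma}
\begin{proof}
Put $\sigma_s=2^{-s}b$ and $f^0=0$. For $1\le s\le S$, choose a point $v$ within $\sigma_s$
of $f$ from the cover with $t=2^s$, and set $f^s_i=\mathrm{sign}(v_i)(|v_i|-\sigma_s)_+$. For
all $s\ge0$ we have $|f_i^s|\le|f_i|$ and $|f_i^s-f_i|\le2\sigma_s$. As $f$ varies, the
increment $d^s=f^s-f^{s-1}$ takes at most $\exp(2^{s+1}H)$ values. It satisfies
\[
\|d^s\|_\infty\le6\sigma_s,\qquad
\|d^s\|_2^2\le\|d^s\|_\infty\|d^s\|_1\le12\sigma_s\|f\|_1 .
\]
Since $2N\sigma_S\le b$, we also have $\ip{\xi}{f}\le b+\sum_{s=1}^S\ip{\xi}{d^s}$.

For a finite set $D\subset\RR^N$ and $\beta>0$, the bound
$\E e^{\beta\ip{\xi}{d}}\le e^{\beta^2\|d\|_2^2/2}$ and Jensen's inequality give
\begin{equation}\label{eq:finite}
\E\max_{d\in D}\Big(\ip{\xi}{d}-\frac\beta2\|d\|_2^2\Big)\le\frac{\ln|D|}{\beta}.
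\end{equation}
For the first claim, use $\|d^s\|_2\le6\sigma_s\sqrt N$ and optimize $\beta$. This gives
$\E\sup_f\ip{\xi}{d^s}\le12b\sqrt{HN}\,2^{-s/2}$, and the sum over $s$ is at most
$29b\sqrt{HN}$.

For the second claim, take $\beta_s=\eta/(6S\sigma_s)$. Then
$\sum_s\frac{\beta_s}2\|d^s\|_2^2\le\eta\|f\|_1$. By \eqref{eq:finite}, the expectation is at
most $b+\sum_s2^{s+1}H/\beta_s=b+12bHS^2/\eta$.
\end{proof}

We now bound how far $\Phi$ can underestimate the true loss. Let
$\mathcal F_j=\{g_\bc-g_{\bc'}:\bc\in\cC_j,\ \bc'\in\cC_{j-1}\}$, and define
\[
\Delta_0=\max_{\bc\in\cC_0}(\mu g_\bc-\hat\mu_0g_\bc),\qquad
\Delta_j=\max_{f\in\mathcal F_j}\big(\mu f-\hat\mu_j(f+\eta_j|f|)\big)\quad(1\le j\le L).
\]
These quantities are nonnegative, because the zero system belongs to every $\cC_j$.

\begin{lemma}\label{lem:dev}
We have $\E\Delta_0=O(\sqrt{k\ln n/n})$, and $\E\Delta_j=O(k\ln^3n/(\eta_jn_j))$ for
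$1\le j\le L$.
\end{lemma}
\begin{proof}
Condition on the landmarks. The function classes are then fixed, and the rows are i.i.d. By
symmetrization,
$\E\Delta_0\le\frac2{n_0}\E\max_\bc\sum_{i\in I_0}\xi_ig_\bc(x_i)$. Lemma~\ref{lem:cover}
lets us apply the first bound of Lemma~\ref{lem:chain} with $b=8$ and $H=3k\ln n$. Since
$n_0\ge n/8$, the first claim follows.

For $j\ge1$, write $\eta=\eta_j\le1$ and $h_f=f+\frac\eta2|f|$. Then
\[
\mu f-\hat\mu_j(f+\eta|f|)=(\mu h_f-\hat\mu_jh_f)-\frac\eta2\big(\mu|f|+\hat\mu_j|f|\big).
\]
Replace $\mu$ by the empirical measure of an independent copy $(x_i')_{i\in I_j}$ of the
rows. By Jensen's inequality, this does not decrease the expected maximum. Exchanging $x_i$
and $x_i'$ preserves both the joint law and the last term. So we may insert random signs, and
splitting the maximum gives
\begin{align*}
\E\Delta_j
&\le\frac2{n_j}\E\max_{f\in\mathcal F_j}\sum_{i\in I_j}\Big(\xi_ih_f(x_i)-\frac\eta2|f(x_i)|\Big)\\
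&\le\frac2{n_j}\E\max_{f\in\mathcal F_j}\sum_{i\in I_j}\Big(\xi_ih_f(x_i)-\frac\eta3|h_f(x_i)|\Big).
\end{align*}
The second step uses $|h_f|\le\frac32|f|$. By Lemma~\ref{lem:cover}, the class
$\mathcal F_j$ is bounded by $9$, and on the rows it has covers of radius $10/t$ and size at
most $n^{6kt}$. The map $z\mapsto z+\frac\eta2|z|$ is $\frac32$-Lipschitz. Hence the second
bound of Lemma~\ref{lem:chain} applies to the functions $h_f$ with $b=15$ and $H=6k\ln n$.
This proves the second claim.
\end{proof}

With these lemmas in place, the theorem follows by comparing the minimizer with one good
sequence of center systems.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Phi_{\min}$ be the minimum of $\Phi$. Write $\mu g_{\hat\bc^L}$ as a telescoping sum
along the minimizer. The definition of the $\Delta_j$ gives
\begin{equation}\label{eq:valid}
\mu g_{\hat\bc}\le\Phi_{\min}+\sum_{j=0}^L\Delta_j .
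\end{equation}
Let $\tilde\bc^j\in\cC_j$ attain $\alpha_j$. These systems depend on the landmarks but not on
the rows. Given the landmarks, the expectation of $\Phi(\tilde\bc^0,\dots,\tilde\bc^L)$ is
therefore
\[
\mu g_{\tilde\bc^L}+\sum_{j=1}^L\eta_j\,\mu|g_{\tilde\bc^j}-g_{\tilde\bc^{j-1}}|
\le\mu g_{\bc^\star}+\alpha_L+\sum_{j=1}^L\eta_j(\alpha_j+\alpha_{j-1}).
\]
Lemma~\ref{lem:approx} and $\eta_j=m_j/(Lm)$ now give
\begin{equation}\label{eq:small}
\E\Phi_{\min}\le\mu g_{\bc^\star}+\frac{4\cdot720\,k\ln n}{m}
\le\mu g_{\bc^\star}+2880\sqrt{\frac{k\ln n}{n}} .
\end{equation}
By Lemma~\ref{lem:dev}, \eqref{eq:area} and $L\le\log_2n$,
\begin{equation}\label{eq:devsum}
\sum_{j=0}^L\E\Delta_j
=O\left(\sqrt{\frac{k\ln n}n}+\frac{L^2mk\ln^3n}{nk\ln^5n}\right)
=O\left(\sqrt{\frac{k\ln n}n}\right).
\end{equation}
Since $R(\hat\bc)-R^\star=\mu g_{\hat\bc}-\mu g_{\bc^\star}$, the risk bound follows from
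\eqref{eq:valid}, \eqref{eq:small} and \eqref{eq:devsum}. By \eqref{eq:area}, the number of
entries read is at most
\[
m^2+\sum_{j=0}^Lm_jn_j\le4nk\ln n+\tfrac14(L+1)nk\ln^5n=O(nk\log^6n).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:fixed}}

\begin{proof}
Let $\mu$ be uniform on $\{1,\dots,N\}$. Run Algorithm~\ref{alg:main} on
$n=\lceil Ck\epsilon^{-2}\ln(k/\epsilon)\rceil$ independent indices, where $C$ is a large
constant. Every entry of $\K$ is an entry of $\mathbf A$. Also read the $n_0$ diagonal
entries indexed by $I_0$, and set $\hat R=\Phi_{\min}+\hat\mu_0\|\phi\|^2$.

Let $Y=\Phi_{\min}-\mu g_{\bc^\star}$. By \eqref{eq:valid} and the optimality of
$\bc^\star$, we have $Y\ge-\sum_j\Delta_j$. Thus $|Y|\le Y+2\sum_j\Delta_j$, and
\eqref{eq:small} and \eqref{eq:devsum} give $\E|Y|=O(\sqrt{k\ln n/n})$. The average of the
diagonal entries has expected error at most $n_0^{-1/2}$. For large $C$, it follows that
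$\E[R(\hat\bc)-R^\star+|\hat R-R^\star|]\le\epsilon/20$. Markov's inequality gives the success
probability, and Theorem~\ref{thm:main} gives the two counts.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

We first describe the hard distributions. Let $q=\lfloor k/4\rfloor$, $r=1/10$ and
$0<\gamma\le10^{-5}$. Take orthonormal vectors $e_{u,\tau}$ for $1\le u\le q$ and
$0\le\tau\le3$, together with $k-4q$ further orthonormal vectors. The support consists of two
kinds of \emph{blocks}, and all blocks have the same mass.
\begin{itemize}
\item For each \emph{label} $u\le q$ and \emph{sign} $\xi=\pm1$, there is a triangle block.
Its base point is $\xi\sqrt{1-r^2}\,e_{u,0}$. Its atoms are
$\xi(\sqrt{1-r^2}\,e_{u,0}+re_{u,\tau})$, with \emph{types} $\tau=1,2,3$.
\item Each further vector is a singleton block. It is its own base point and has its own label.
\end{itemize}
The hidden parameter $\theta$ is uniform on $\{1,2,3\}^q$. In both triangles with label $u$,
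the \emph{heavy} type $\theta_u$ has conditional probability $(1+2\gamma)/3$. Each of the two
light types has conditional probability $(1-\gamma)/3$.

The \emph{targets} of a triangle are its heavy atom and the midpoint of its two light atoms.
The target of a singleton is its atom. Let $k_B\in\{1,2\}$ be the number of targets of block
$B$, so that $\sum_Bk_B=k$. The closed balls of radius $1/2$ around the base points are
disjoint. Given centers $\bc$, let $\nu_B$ be the number of centers in the ball of $B$. We
call $B$ \emph{solved} if $\nu_B=k_B$ and each target of $B$ has a center within $r/10$. Let
$U$ be the number of unsolved blocks.

\begin{lemma}\label{lem:geom}
Every $\bc$ satisfies $R(\bc)-R^\star\ge\gamma U/(400k)$.
\end{lemma}
\begin{proof}
Let $R_B$ be the risk of $\bc$ conditional on block $B$. Put $R_B^0=r^2(1-\gamma)/3$ for a
triangle and $R_B^0=0$ for a singleton. We claim that
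\[
Z_B:=R_B-R_B^0+\frac{r^2}3(\nu_B-k_B)\ \ge\ \frac{r^2\gamma}4\,\mathbf 1\{B\text{ is unsolved}\}.
\]
Assign each atom to a nearest center. If an atom of $B$ is assigned to a center outside the
ball of $B$, then $R_B\ge\frac{1-\gamma}3(0.4)^2>0.05$. In that case $Z_B>0.05-r^2$, and the
claim holds. So assume that this does not happen.

For a singleton we then have $\nu_B\ge1$ and $Z_B\ge0$. If it is unsolved, then $\nu_B\ge2$ or
$R_B>r^2/100$, and either suffices.

For a triangle, the assignment splits the atoms into at most $\nu_B$ parts. The risk $R_B$ is
the variance within the parts, plus the mass-weighted squared distances from the mean of each
part to its center. The four possibilities are:
\begin{center}
\begin{tabular}{lcc}
\hline
Partition & Variance within parts & Lower bound on $Z_B$\\ \hline
one part & $\frac23r^2(1-\gamma^2)$ & $r^2\gamma(1-2\gamma)/3$\\
three parts & $0$ & $r^2\gamma/3$\\
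two parts, heavy atom paired & $\frac{2r^2(1+2\gamma)(1-\gamma)}{3(2+\gamma)}$
  & $r^2\gamma(1-\gamma)/(2+\gamma)$\\
two parts, heavy atom alone & $R_B^0$ & $0$\\ \hline
\end{tabular}
\end{center}
The first three bounds exceed $r^2\gamma/4$. In the last case, the means of the parts are the
targets. If $B$ is unsolved, then either $\nu_B\ge3$, or a part of mass at least $1/3$ has
its center more than $r/10$ from its mean. Hence $Z_B\ge r^2/300$, which proves the claim.

Now average over the blocks, of which there are at most $k$. We have
$\sum_B(\nu_B-k_B)\le0$. Using the targets as centers shows that $R^\star$ is at most the
average of the $R_B^0$. The lemma follows.
\end{proof}

Call a sample from a triangle \emph{exposed} once it takes part in an off-diagonal query with
a nonzero answer. This happens exactly when it is compared with another sample of the same
label. Let $X$ be the number of exposed samples at the end of the run. Let $\cG$ consist of
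the random seed of the algorithm, the labels of all samples, and the signs and types of the
exposed samples.

All diagonal entries equal one. So the run can be generated by drawing the seed and the
labels first, and drawing the sign and type of a sample only when it becomes exposed. In
particular, $\cG$ determines the output $\W$. Given $\cG$ and $\theta$, the signs and types of
the unexposed samples are independent and have their original laws.

\begin{lemma}\label{lem:info}
The mutual information satisfies $I(\theta;\cG)\le2\gamma^2\min\{n,8Q/q\}$.
\end{lemma}
\begin{proof}
Fix $i$. Condition on the seed, on $\theta$, on all other samples, and on sample $i$ lying in
a triangle. Its label is then uniform on $\{1,\dots,q\}$. Until it is exposed, all its
off-diagonal answers are zero, so the run follows a fixed path. After fewer than $q/2$ such
answers, more than $q/2$ labels remain equally likely. The next query involving $i$ therefore
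exposes it with probability at most $2/q$.

Each query involves at most two samples. So the expected number of exposures of this kind is
at most $4Q/q$. Every other exposed sample takes part in at least $q/2$ queries, and there are
at most $4Q/q$ such samples. Hence $\E X\le\min\{n,8Q/q\}$.

Let $P_\theta$ be the law of $\cG$ given $\theta$, and let $P_0$ be its law when all types
are uniform. The Kullback--Leibler divergence of one type from the uniform law is at most its
$\chi^2$ divergence, which equals $2\gamma^2$. The chain rule, applied in the order of
exposure, gives
$I(\theta;\cG)\le\E_\theta\mathrm{KL}(P_\theta\|P_0)\le2\gamma^2\,\E X$.
\end{proof}

The centers may depend on unexposed samples, so they are not determined by $\cG$. The next
lemma removes this dependence.

\begin{lemma}\label{lem:decode}
There is an estimator $\hat\theta$, conditionally independent of $\theta$ given $\cG$, with
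\[
\E\,\#\{u:\hat\theta_u\ne\theta_u\}\le101\,\E U+2200\gamma k .
\]
\end{lemma}
\begin{proof}
Let $T$ be the set of unexposed triangle samples. For $i\in T$, couple the type $\tau_i$ with
a uniform type $\tau_i'$ so that $\Pr\{\tau_i\ne\tau_i'\mid\cG,\theta\}=2\gamma/3$. Do this
independently over $i$ and independently of the signs. Let $c_a$ be the output centers. Let
$c_a'$ be the centers with the same coefficients $\W$ and the new types. The law of $\bc'$
given $(\cG,\theta)$ does not depend on $\theta$.

Call $a$ \emph{good} if $c_a$ lies in the ball of a solved block. A good center is within
$r/10$ of a target, so its norm is less than $2$. At most $2U$ indices are not good. Put
$\omega_a=\sum_{i\in T}\W_{ia}^2$. We consider two cases, conditionally on $(\cG,\theta)$.

Suppose that $\omega_a\le8$. The random signs cancel the cross terms, so
$\E\|c_a-c_a'\|^2=\frac43r^2\gamma\,\omega_a$. By Markov's inequality, $\|c_a-c_a'\|>r/10$
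has probability at most $1100\gamma$.

Suppose that $\omega_a>8$, and condition also on the types. Write $c_a=z+Y$, where $z$ is
fixed and $Y=\sum_{i\in T}\xi_i\W_{ia}v_i$ for fixed unit vectors $v_i$. Then
$\E\|Y\|^2=\omega_a$ and $\E\|Y\|^4\le3\omega_a^2$. The Paley--Zygmund inequality gives
$\Pr\{\|Y\|^2>\omega_a/2\}\ge1/12$. Moreover, $Y$ is symmetric and
$\max\{\|z+Y\|,\|z-Y\|\}\ge\|Y\|$. So $\|c_a\|>2$ with probability at least $1/24$. After
removing the conditioning, this gives
$\Pr\{\omega_a>8\}\le24\Pr\{a\text{ is not good}\}$.

Call $a$ \emph{reliable} if it is good and $\|c_a-c_a'\|\le r/10$. Let $U'$ be the number of
unreliable indices. The two cases give $\E U'\le25\cdot2\,\E U+1100\gamma k$.

Call a point a \emph{candidate} if it is a target for some value of $\theta$. Distinct
candidates are at least $r/\sqrt2>2r/5$ apart. Each candidate with label $u$ is a target for
exactly one value of $\theta_u$. To define $\hat\theta_u$, take the first candidate with label
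$u$, in a fixed order, that is within $r/5$ of some $c_a'$, and output its value. If there is
none, output $1$.

A reliable $c_a'$ is within $r/5$ of a true target and of no other candidate. Hence
$\hat\theta_u\ne\theta_u$ requires one of three events:
\begin{itemize}
\item the triangle with label $u$ and sign $+1$ is unsolved;
\item the ball of that triangle contains $c_a$ for an unreliable $a$;
\item for an unreliable $a$, the point $c_a'$ is within $r/5$ of a candidate with label $u$.
\end{itemize}
Each unreliable index accounts for at most two labels. So the number of errors is at most
$U+2U'$, and taking expectations completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $M=\min\{n,8Q/q\}$ and $\gamma=\min\{10^{-5},\sqrt{q/(8M)}\}$. Lemma~\ref{lem:info} gives
$I(\theta;\cG)\le q/4$.

Suppose that the expected excess risk is at most $10^{-7}\gamma$ for every $\theta$.
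Lemma~\ref{lem:geom} gives $\E U\le4\cdot10^{-5}k$. By Lemma~\ref{lem:decode} and $k\le7q$,
the expected number of errors of $\hat\theta$ is at most $0.027k\le q/4$. The coordinates of
$\theta$ are independent. So data processing, Fano's inequality and concavity give
\[
I(\theta;\cG)\ge\sum_{u=1}^qI(\theta_u;\hat\theta_u)
\ge q\Big(\ln3-h(\tfrac14)-\tfrac14\ln2\Big)>\frac q3,
\]
where $h$ is the binary entropy in nats. This is a contradiction.

Hence some $\theta$ has expected excess risk above $10^{-7}\gamma$. Finally,
$\sqrt{q/(8M)}=\max\{\sqrt{q/(8n)},\,q/(8\sqrt Q)\}$ and $q\ge k/7$, which gives the stated
bound.
\end{proof}

\section{Proof of Proposition~\ref{prop:support}}

\begin{proof}
Take orthonormal vectors $e_1,\dots,e_k,e_1',\dots,e_D'$. Let $\phi=(e_u+e_v')/\sqrt2$, where
$u$ and $v$ are independent and uniform. The centers $e_u/\sqrt2$ show that $R^\star\le1/2$.

With probability at least $1-n^2/D$, the samples have distinct values of $v$. Assume this, and
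let $t_u$ be the number of samples with first index $u$ that the output uses, so that
$\sum_ut_u\le m$. The projection of $e_u$ onto the span of the used samples has squared norm
$t_u/(t_u+1)$. Thus a point with first index $u$ and an unseen $v$ has squared distance
$\frac12+\frac1{2(t_u+1)}$ from this span, which contains all the centers. By convexity,
\[
R(\hat\bc)\ge\Big(1-\frac nD\Big)\Big(\frac12+\frac{k}{2(m+k)}\Big).
\]
The excess risk is always nonnegative, so the claim follows by taking $D$ large.
\end{proof}

\end{document}
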